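\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,float}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{theorem}[lem]{Theorem}
\newtheorem{corollary}[lem]{Corollary}
\newtheorem{definition}[lem]{Definition}
\newtheorem{fact}[lem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Rz}{\mathcal{R}^{\mathsf{zCDP}}_{\rho}}
\newcommand{\Acap}{\mathcal{A}_{\mathsf{capSFW}}}
\newcommand{\Sel}{\mathsf{Select}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dual}[1]{\|#1\|_*}
\newcommand{\eps}{\varepsilon}
\newcommand{\mypar}[1]{\vspace{6pt}{\it #1}}

\title{Nearly Dimension-Free Private Stochastic Convex Optimization:\\ When Are Few Vertices Necessary?}
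\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth losses, differentially private (DP) stochastic convex optimization (SCO) has two known regimes. Over a polytope with $K$ vertices, the excess risk can be bounded in terms of $\log K$ in place of the dimension $d$. Over the $\ell_p$ ball with fixed $1<p\le2$, the cost of privacy grows as $\sqrt d$. Bassily, Guzm\'an and Nandi identified this as a phase transition at $p=1$.

In this work, we ask how far the first regime extends. Under concentrated DP, we prove a converse for every norm: nearly dimension-free rates are possible if and only if the unit ball is approximated by polytopes with few vertices. Under approximate DP, this converse fails by an exponential margin. Using list-decodable codes, we construct a norm whose unit ball cannot be approximated with fewer than $e^{\Omega(d)}$ vertices. Constant accuracy on it requires $\Omega(d)$ samples under pure DP and $\Omega(\sqrt d)$ samples under concentrated DP. Yet a single-pass, polynomial-time $(\eps,\delta)$-DP algorithm needs only $\mathrm{polylog}(d/\delta)$ samples, and it attains the rate of the $\ell_1$ ball. We show that no norm of large dimension has a better rate, up to logarithmic factors, and that no such example exists among unconditional norms. Finally, we locate the phase transition: uniformly in $1\le p\le 2$, the optimal risk over the $\ell_p$ ball is $\tilde\Theta\big(n^{-1/2}+\min\{\sqrt d/(\eps n),\,p-1+(\eps n)^{-2/3}\}\big)$.
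\end{abstract}

\section{Introduction}

In differentially private stochastic convex optimization (DP-SCO), an algorithm receives $n$ i.i.d.\ records and must approximately minimize the expectation of a convex loss while protecting each record. In the Euclidean setting, privacy adds about $\sqrt d/(\eps n)$ to the optimal excess risk \cite{BST14,BFTT19}. Consequently, no nontrivial guarantee is possible when $d$ is much larger than $(\eps n)^2$.

The main exception among non-Euclidean settings is that of smooth losses over a polytope with $K$ vertices. There, Frank-Wolfe steps can be privatized by selecting a vertex, at a price of $\log K$. Talwar, Thakurta and Zhang \cite{TTZ14} introduced this idea for empirical risk. Bassily, Guzm\'an and Nandi \cite{BGN21} and Asi et al.\ \cite{AFKT21} extended it to population risk, and the best known bound is roughly $\sqrt{\log K/n}+(\log K/(\eps n))^{2/3}$ \cite{AFKT21}. In the other direction, \cite{BGN21} proved a lower bound of $\tilde\Omega((p-1)\sqrt d/(\eps n))$ over the $\ell_p$ ball, for $1<p<2$ and $\sqrt d\le \eps n$. Thus the exception disappears for every fixed $p$ in this range.

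Read together, the two results of \cite{BGN21} suggest that the number of vertices decides whether nearly dimension-free rates are possible. We examine whether this is true, and hence how far the $\log K$ bound can be improved. The answer depends on the notion of privacy (see Table~\ref{tab}).

\begin{table}[H]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
Unit ball & Privacy & Previous bounds & This work\\
\hline
Polytope & $(\eps,\delta)$ & $\tilde O\big((\frac{\log K}{N})^{2/3}\big)$ \cite{AFKT21} & $\tilde O\big((\frac{\log \Lambda}{N})^{2/3}\big)$\\
\hline
Code norm & $(\eps,\delta)$ & $\tilde O\big(\frac{\sqrt d}{N}\big)$ \cite{BGN21,GLLST23} & $\tilde\Theta\big(\min\{\frac{\sqrt d}{N},N^{-2/3}\}\big)$\\
\hline
Code norm & zCDP & $\tilde O\big(\frac{\sqrt d}{N}\big)$ \cite{BGN21,GLLST23} & $\Omega\big(\min\{\frac{\sqrt d}{N},1\}\big)$\\
\hline
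$\ell_p$, $1<p\le2$ & $(\eps,\delta)$ & $\tilde\Omega\big(\frac{(p-1)\sqrt d}{N}\big)$, $\tilde O\big(\frac{\sqrt d}{N}\big)$ \cite{BGN21} & $\tilde\Theta\big(\min\{\frac{\sqrt d}{N},\,p-1+N^{-2/3}\}\big)$\\
\hline
\end{tabular}
\caption{\small Privacy term of the excess risk for smooth losses. Here $N=\eps n$, or $N=\sqrt\rho\,n$ under $\rho$-zCDP. The cap number $\Lambda\le K$ is given in Definition~\ref{def:cap}, and the code norm is that of Theorem~\ref{thm:sep} with $R=2$. Tildes hide polylogarithmic factors in $d$, $n$ and $1/\delta$, and no dependence on $p$.}
\label{tab}
\end{table}

\subsection{Overview of Results}

Throughout, the feasible set is the unit ball of a norm, and the losses are Lipschitz and smooth with respect to that norm.

\mypar{Case of concentrated DP:} Let $V_\alpha$ be the number of vertices needed to approximate the unit ball within a factor $1-\alpha$. For every norm, we show that the sample complexity under zero-concentrated DP (zCDP) lies between roughly $\sqrt{\log V_\alpha}$ and $\log V_\alpha$ (Section~\ref{sec:zcdp}). Polytopes with few vertices are therefore the only source of nearly dimension-free rates. The lower bound applies to both Frank-Wolfe algorithms of \cite{BGN21}, and to any composition of Gaussian, generalized Gaussian and exponential mechanisms.

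\mypar{Case of approximate DP:} Our main result is that the same statement is false for $(\eps,\delta)$-DP. We first show that $K$ can be replaced, in both the statistical and the privacy term, by the largest number $\Lambda$ of vertices that are half-optimal for a single direction (Theorem~\ref{thm:acc}). One might expect little gain from this, since $\Lambda$ is a maximum over \emph{all} directions and the data are unrestricted. However, attaching the words of a list-decodable code to the $\ell_1$ ball gives $\Lambda=O(d)$, while exponentially many vertices are needed even to approximate the body (Theorem~\ref{thm:sep}). On this body $\log K$ improves to $\log\log K$. The body is as easy as the $\ell_1$ ball under approximate DP, and as hard as the Euclidean ball under pure or concentrated DP. It can even be made as hard as the Euclidean ball to approximate by polytopes within a prescribed factor $R$, for any $2\le R\le c\sqrt{d/\log d}$.

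\mypar{Limits of the improvement:} The rate $(\eps n)^{-2/3}$ cannot be beaten in any norm of large dimension, and the doubly logarithmic dependence on the number of vertices can be improved by at most its exponent (Theorem~\ref{thm:universal}). Moreover, an average-case converse survives in every norm. If an accurate $(\eps,\delta)$-DP algorithm uses few samples, then for each zonotope in the dual ball, some polytope with few vertices is nearly optimal for a random signing of its generators. For unconditional norms, the full converse holds (Theorem~\ref{thm:avg}). We do not know whether the average-case condition is sufficient in general.

\mypar{Case of $\ell_p$ with $p$ close to $1$:} For linear losses, we improve the lower bound of \cite{BGN21} to
$$\Omega\Big(\min\Big\{1,\ (p-1)\log\Big(1+\frac{\sqrt d}{(p-1)\eps n}\Big)\Big\}\Big).$$
In particular, the product of $p-1$ and $\sqrt d/(\eps n)$ is replaced by their minimum. This determines the optimal risk for smooth losses, up to logarithmic factors, for all $1\le p\le2$ (Corollary~\ref{cor:lp}). In high dimension, the privacy term leaves the $\ell_1$ regime at $p-1\approx(\eps n)^{-2/3}$, long before $p-1$ reaches $1/\log d$. For example, if $\eps=1$, $d=n^{4/3}$ and $p=1+n^{-1/3}$, the earlier lower bound is $n^{-1/2}$ and the optimal risk is $\tilde\Theta(n^{-1/3})$.

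\mypar{Other Related Work:} Gopi et al.\ \cite{GLLST23} give upper bounds for Lipschitz losses in general norms. Their mechanism satisfies zCDP and their bounds grow as $\sqrt d$. Lower bounds without the factor $p-1$ are known for nonsmooth losses \cite{AFKT21,LL21}, for which there is no transition at $p=1$. Separations of approximate DP from pure and concentrated DP are classical for discrete tasks such as learning or releasing point functions \cite{BNS13b,BS16}. We know of no earlier exponential separation for DP-SCO over the unit ball of a norm with unrestricted data distributions.

Several of our tools are borrowed. The selection rule is a variant of the large margin mechanism of Chaudhuri, Hsu and Song \cite{CHS14} (see also \cite{BNS13b}). The gradient estimator is a minibatch version of the one in \cite{XSZ20,HLL22}. The zCDP lower bound adapts the probabilistic representations of Beimel, Nissim and Stemmer \cite{BNS13a}. The $(\eps,\delta)$ lower bounds use fingerprinting \cite{BUV18} with the Beta priors of Steinke and Ullman \cite{SU17}. For the $\ell_1$ ball, the exponent $2/3$ was shown to be optimal in \cite{TTZ14,AFKT21}.

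\section{Preliminaries}

\paragraph{Normed Spaces and Polytopes.} Let $\|\cdot\|$ be a norm on $\R^d$, $d\ge2$, with unit ball $\B$. For a compact set $P$, write $h_P(\theta)=\max_{x\in P}\ip{x}{\theta}$, so that $\dual{\cdot}=h_\B$. The unit $\ell_p$ ball is $\B_p^d$. Logarithms are natural, and $c>0$ denotes a small absolute constant.

\begin{definition}[Vertex number and cap number]\label{def:cap}
For $0<\alpha<1$, let $V_\alpha(\B)$ be the least number of vertices of a polytope $P$ with $(1-\alpha)\B\subseteq P\subseteq\B$.

Suppose $\B=\mathrm{conv}(\cV)$ for a finite symmetric set $\cV$ of nonzero points. The \emph{cap} of $\theta\ne0$ is $\{v\in\cV:\ip{v}{\theta}\ge\frac12\dual{\theta}\}$. The \emph{cap number} of $\cV$ is the largest cardinality of a cap.
\end{definition}

A subset of the unit ball of a $k$-dimensional normed space contains an $\alpha$-net of size at most $(1+2/\alpha)^k$. For $r\ge2$, the squared $\ell_r$ norm is smooth \cite{JN08}:
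\begin{equation}\label{eq:smooth}
\|y+w\|_r^2\le\|y\|_r^2+\ip{\nabla(\|\cdot\|_r^2)(y)}{w}+(r-1)\|w\|_r^2 .
\end{equation}

\begin{fact}[Dvoretzky, see \cite{MS86}; Alon and Milman \cite{AM83}]\label{fact:sub}
Every $d$-dimensional normed space has a subspace that is $2$-isomorphic to $\ell_2^m$ with $m=\Omega(\log d)$. It also has a subspace that is $2$-isomorphic to $\ell_2^k$ or to $\ell_\infty^k$, with $k=\lfloor e^{c\sqrt{\log d}}\rfloor$.
\end{fact}

\begin{definition}[Differential privacy \cite{DR14,BS16}]
Two datasets are neighbors if they differ in one record. An algorithm $\cA$ is $(\eps,\delta)$-DP if $\PP[\cA(S)\in E]\le e^\eps\,\PP[\cA(S')\in E]+\delta$ for all neighbors $S,S'$ and events $E$. It is $\rho$-zCDP if, for all neighbors and all $a>1$, the R\'enyi divergence satisfies $D_a(\cA(S)\|\cA(S'))\le\rho a$.
\end{definition}

\begin{lem}[Composition and group privacy \cite{DR14,BS16}]\label{lem:comp}
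For any $\delta'\in(0,1)$, the adaptive composition of $T$ algorithms that are $(\eps_0,\delta_0)$-DP is
$$\big(\eps_0\sqrt{2T\log(1/\delta')}+T\eps_0(e^{\eps_0}-1),\ T\delta_0+\delta'\big)\text{-DP}.$$
If $\delta_0=0$, it is also $(T\eps_0^2/2)$-zCDP. If $S,S'$ differ in $j$ records, then $\mathrm{KL}(\cA(S)\|\cA(S'))$ is at most $\rho j^2$ under $\rho$-zCDP and at most $\eps j$ under $(\eps,0)$-DP.
\end{lem}

\paragraph{Differentially Private Stochastic Convex Optimization.} We consider losses $f(\cdot,z)$ that are convex on $\B$ and satisfy $\dual{\nabla f(x,z)}\le L_0$ and $\dual{\nabla f(x,z)-\nabla f(y,z)}\le L_1\|x-y\|$. Let $F_\cD(x)=\E_{z\sim\cD}f(x,z)$. The expected excess risk of $\cA$ is
$$\Risk_\cD[\cA]=\E_{S\sim\cD^n,\cA}F_\cD(\cA(S))-\min_{x\in\B}F_\cD(x).$$
The optimal risk is $\Risk_{\eps,\delta}(\B)=\sup_f\inf_\cA\sup_\cD\Risk_\cD[\cA]$, where $f$ ranges over losses with $L_0=L_1=1$ and $\cA$ over $(\eps,\delta)$-DP algorithms with output in $\B$. We define $\Rz(\B)$ in the same way. We assume $\eps,\rho\in(0,1]$ and $N:=\eps n\ge1$. The nonprivate lower bound $\Omega(1/\sqrt n)$ holds in every norm, since it holds in dimension one.

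\begin{fact}[\cite{GLLST23}]\label{fact:gopi}
If some function on $\B$ is $1$-strongly convex with respect to $\|\cdot\|$ and has range at most $D$, then $\Risk_{\eps,\delta}(\B)=O\big(\sqrt D\,(n^{-1/2}+\sqrt{d\log(2/\delta)}/N)\big)$. One may take $D=O(\log d)$ for any norm within a factor $2$ of an $\ell_p$ norm with $1\le p\le2$.
\end{fact}

\section{Private Stochastic Frank-Wolfe for Polytopes with Small Caps}\label{sec:alg}

In this section, $\B=\mathrm{conv}(\cV)$ and $\Lambda\ge8$ is an upper bound on the cap number. Earlier analyses pay $\log|\cV|$ twice, once to select a vertex and once to control the gradient estimator. We treat the two in turn.

\subsection{Private Vertex Selection}

Fix $s>0$ and $\eps_0,\delta_0\in(0,1]$, and put $\tau=2s+\frac{2s}{\eps_0}\log\frac{8\Lambda}{\delta_0}$. Given $g\in\R^d$, assign the score $\omega_v=\ip{v}{g}$ to each $v\in\cV$, and the score $\omega_0=2\tau$ to the origin. The largest score is $\omega^*=\max\{\dual g,2\tau\}$. The mechanism $\Sel(g)$ outputs a point $v$ of
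$$W(g)=\{v\in\cV\cup\{0\}:\ \omega_v\ge\omega^*-\tau\}$$
with probability proportional to $\exp(\eps_0\omega_v/(2s))$.

\begin{lem}\label{lem:select}
The output $v$ always satisfies $\ip vg\ge\dual g-3\tau$. Applied to a statistic $g$ of $\dual\cdot$-sensitivity at most $s$, the mechanism is $(\eps_0,\delta_0)$-DP.
\end{lem}
\begin{proof}
If $v\neq0$, then $\ip vg\ge\dual g-\tau$. If $v=0$, then $\dual g\le\omega^*\le3\tau$.

For privacy, note that a nonzero $v\in W(g)$ has $\ip vg\ge\omega^*/2>0$, so it lies in the cap of $g$. Hence $|W(g)|\le\Lambda+1$. Let $\dual{g-g'}\le s$. Every score, and also $\omega^*$, differs by at most $s$ between $g$ and $g'$. So each $v\in W(g)\setminus W(g')$ has $\omega_v(g)\le\omega^*(g)-\tau+2s$, and $\Sel(g)$ outputs it with probability at most $\delta_0/(8\Lambda)$. The same holds with $g$ and $g'$ exchanged.

Conditioning on $W(g)\cap W(g')$ therefore changes each of the two output laws by at most $\delta_0/4$ in total variation. The two conditional laws have likelihood ratio at most $e^{\eps_0}$. The claim follows, since $(1+e^{\eps_0})\delta_0/4\le\delta_0$.
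\end{proof}

\subsection{Martingales in the Dual Norm}

\begin{lem}\label{lem:mart}
Let $0=M_0,M_1,\dots,M_m$ be a martingale in $\R^d$ with $\dual{M_i-M_{i-1}}\le1$. Then $\E\dual{M_m}=O(\sqrt{m\log\Lambda})$.
\end{lem}
\begin{proof}
Let $r=\log(2\Lambda)\ge2$ and fix $a\ge2$. Define $\Psi(y)=\big((\ip vy-a)_+\big)_{v\in\cV}$. Suppose $\dual y,\dual{y+w}\le2a$, and let $J$ be the union of the supports of $\Psi(y)$ and $\Psi(y+w)$. Each support is contained in a cap, so $|J|\le2\Lambda$.

Put $\Delta_v=\ip vw\,\mathbf 1\{v\in J\}$. Then $0\le\Psi(y+w)\le|\Psi(y)+\Delta|$ coordinatewise, and $\|\Delta\|_r\le e\dual w$. By \eqref{eq:smooth},
$$\|\Psi(y+w)\|_r^2\le\|\Psi(y)\|_r^2+\sum_{v\in\cV}\partial_v(\|\cdot\|_r^2)(\Psi(y))\,\ip vw+e^2r\dual w^2 .$$
We dropped the indicator from the sum because the partial derivative vanishes outside the support of $\Psi(y)$. In particular, the sum is linear in $w$.

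Let $\iota$ be the first time at which $\dual{M_\iota}\ge3a/2$. Up to and including that time, $\dual{M_i}\le2a$. Hence $\E\|\Psi(M_{\min\{\iota,m\}})\|_r^2\le e^2rm$. Since $\|\Psi(M_\iota)\|_r\ge a/2$, we get $\PP[\dual{M_m}\ge3a/2]\le4e^2rm/a^2$. Integrating this tail over $a\ge2\sqrt{rm}$ proves the lemma.
\end{proof}

\subsection{The Algorithm}

Algorithm~\ref{alg} maintains an estimate $g_t$ of $-t\nabla F_\cD(x_t)$. It makes one pass over the data and evaluates at most $2n$ gradients.

\begin{algorithm}[H]
\caption{$\Acap$: Private Stochastic Frank-Wolfe with Cap Selection}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Dataset $S$ of $n$ records, privacy parameters $\eps$ and $\delta\in(0,1)$, set $\cV$, bound $\Lambda$, number of steps $T\le n$
\STATE Set $b=\lfloor n/T\rfloor$, $G=L_0+4L_1$, and $x_0=x_1=g_0=0$.
\STATE Set $s=2G/b$, $\eps_0=\eps/\sqrt{8T\log(2/\delta)}$, and $\delta_0=\delta/(2T)$.
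\FOR{$t=1$ to $T$}
\STATE Let $S_t$ be the next $b$ records, and let $\Delta_t(z)=t\nabla f(x_t,z)-(t-1)\nabla f(x_{t-1},z)$.
\STATE Compute $g_t=g_{t-1}-\frac1b\sum_{z\in S_t}\Delta_t(z)$ and $v_t=\Sel(g_t)$.
\STATE $x_{t+1}\leftarrow x_t+\frac{2}{t+1}(v_t-x_t)$.
\ENDFOR
\STATE Output $x_{T+1}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Privacy Guarantee of $\Acap$]
Algorithm~\ref{alg} is $(\eps,\delta)$-DP.
\end{theorem}
\begin{proof}
Since $\|x_t-x_{t-1}\|\le4/t$, we have $\dual{\Delta_t(z)}\le L_0+4L_1(t-1)/t\le G$. Fix the earlier outputs $v_1,\dots,v_{t-1}$, which determine $x_0,\dots,x_t$. Each record enters at most one summand of $g_t$, so $g_t$ has sensitivity at most $s$. By Lemma~\ref{lem:select}, step $t$ is $(\eps_0,\delta_0)$-DP. Lemma~\ref{lem:comp} with $\delta'=\delta/2$ completes the proof, as $\eps/2+2T\eps_0^2\le\eps$.
\end{proof}

\begin{theorem}[Accuracy Guarantee of $\Acap$]\label{thm:acc}
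Let $\zeta=\log(\Lambda n/\delta)\sqrt{\log(2/\delta)}$ and $T=\lceil(N/\zeta)^{2/3}\rceil$. For every distribution $\cD$,
$$\Risk_\cD[\Acap]=O\bigg((L_0+L_1)\Big(\sqrt{\frac{\log\Lambda}{n}}+\Big(\frac{\zeta}{\eps n}\Big)^{2/3}\Big)\bigg).$$
\end{theorem}
\begin{proof}
We may assume $N\ge\zeta$, since the risk is at most $2L_0$. Let $x^*$ be a minimizer, and put
$$\Gamma_t=F_\cD(x_t)-F_\cD(x^*),\qquad \xi_t=g_t+t\nabla F_\cD(x_t),\qquad \nu_t=\dual{g_t}-\ip{v_t}{g_t}.$$
Then $t\ip{\nabla F_\cD(x_t)}{v_t-x^*}=\ip{\xi_t-g_t}{v_t-x^*}\le2\dual{\xi_t}+\nu_t$. With $\eta=2/(t+1)$, smoothness and convexity give
$$\Gamma_{t+1}\le(1-\eta)\Gamma_t+\eta\ip{\nabla F_\cD(x_t)}{v_t-x^*}+2L_1\eta^2 .$$
Multiplying by $t(t+1)$, we obtain $t(t+1)\Gamma_{t+1}\le(t-1)t\,\Gamma_t+4\dual{\xi_t}+2\nu_t+8L_1$. Summing over $t$,
\begin{equation}\label{eq:fw}
\E\Gamma_{T+1}\le\frac1T\max_{t\le T}\E\big[4\dual{\xi_t}+2\nu_t+8L_1\big].
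\end{equation}

Given the past, the mean of $\Delta_i(z)$ for $z\in S_i$ is $i\nabla F_\cD(x_i)-(i-1)\nabla F_\cD(x_{i-1})$. These means telescope. So $\xi_t$ is a sum of $tb$ martingale differences, each of dual norm at most $2G/b$. By Lemma~\ref{lem:mart} and $Tb\ge n/2$, we have $\E\dual{\xi_t}/T=O(G\sqrt{\log\Lambda/n})$. By Lemma~\ref{lem:select}, $\nu_t/T\le3\tau/T=O(G\zeta\sqrt T/N)$. Substituting these bounds and the value of $T$ in \eqref{eq:fw} gives the result.
\end{proof}

\section{Concentrated DP: A Converse for Arbitrary Norms}\label{sec:zcdp}

We now show that an accurate zCDP algorithm can be used to build a polytope that approximates the unit ball.

\begin{theorem}[Lower Bound for zCDP and pure DP]\label{thm:zcdp}
Let $\B$ be any unit ball, let $0<\alpha<1$, and suppose $H:=\log\frac{V_\alpha(\B)}{5d\log(5/\alpha)}\ge1$. Then, already for linear losses,
$$\Rz(\B)\ge\frac\alpha4\min\Big\{1,\frac{\sqrt H}{4\sqrt\rho\,n}\Big\},\qquad \Risk_{\eps,0}(\B)\ge\frac\alpha4\min\Big\{1,\frac{H}{4\eps n}\Big\}.$$
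\end{theorem}
\begin{proof}
Let $\lambda$ be the minimum in the bound under consideration, and let $f(x,z)=-\ip xz$ for $\dual z\le1$. For $\dual\theta=1$, let $\cD_\theta$ give mass $\lambda$ to $\theta$ and mass $1-\lambda$ to $0$. The excess risk of $x$ is $\lambda(1-\ip x\theta)$.

Suppose $\Risk_{\cD_\theta}[\cA]\le\lambda\alpha/4$ for all such $\theta$. By Markov's inequality, the output law $P_\theta$ gives mass at least $1/2$ to $C_\theta=\{x\in\B:\ip x\theta\ge1-\alpha/2\}$. Let $Q$ be the output law on the all-zero dataset. The number of nonzero records is binomial, so Lemma~\ref{lem:comp} and convexity bound $\mathrm{KL}(P_\theta\|Q)$ by $\rho(\lambda^2n^2+\lambda n)$ or by $\eps\lambda n$, respectively. In both cases this is at most $5H/16$. By data processing,
$$\tfrac12\log(1/Q(C_\theta))-\log2\le 5H/16,\qquad\text{so}\qquad Q(C_\theta)\ge\tfrac14e^{-5H/8}.$$

Take an $(\alpha/2)$-net of the dual unit sphere of size at most $(5/\alpha)^d$. Draw $m=\lfloor5e^{5H/8}d\log(5/\alpha)\rfloor$ independent points from $Q$. They all miss a given $C_\theta$ with probability at most $e^{-mQ(C_\theta)}<(\alpha/5)^d$. So, with positive probability, they hit $C_\theta$ for every $\theta$ in the net. Their convex hull $P\subseteq\B$ then has $h_P\ge(1-\alpha)\dual\cdot$, that is, $P\supseteq(1-\alpha)\B$. This contradicts $m<5e^Hd\log(5/\alpha)=V_\alpha(\B)$.
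\end{proof}

\begin{corollary}
Fix $\rho$. For a family of norms, $\rho$-zCDP algorithms attain risk $\alpha$ with $\mathrm{poly}(\log d,1/\alpha)$ samples for all $\alpha$ if and only if $\log V_\alpha\le\mathrm{poly}(\log d,1/\alpha)$ for all $\alpha$.
\end{corollary}
\begin{proof}
If $\Rz(\B)\le\alpha/8$, then Theorem~\ref{thm:zcdp} gives $\log V_\alpha\le4\rho n^2+O(\log(d/\alpha))$.

The other direction is the known polyhedral bound, which we can read off \eqref{eq:fw}. Let $P$ attain $V_\alpha$, and run Algorithm~\ref{alg} on $\mathrm{conv}(P\cup-P)$. This set contains $(1-\alpha)x^*$. Its norm is larger than $\|\cdot\|$, so $L_0$ and $L_1$ do not increase. Replace $\Sel$ by the exponential mechanism \cite{DR14} over all vertices, with $\eps_0=\sqrt{2\rho/T}$. The algorithm is then $\rho$-zCDP, and $\E\nu_t=O(s\log V_\alpha/\eps_0)$. Optimizing $T$ gives
$$\Rz(\B)=O\bigg(\alpha+\sqrt{\frac{\log V_\alpha}{n}}+\Big(\frac{\log V_\alpha}{\sqrt\rho\,n}\Big)^{2/3}\bigg).$$
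\end{proof}

\section{A Norm Separating Approximate and Concentrated DP}\label{sec:sep}

\begin{theorem}[Separation]\label{thm:sep}
For every integer $2\le R\le c\sqrt{d/\log d}$, there is a unit ball $\B$ with $\B_1^d\subseteq\B\subseteq R\B_1^d$ such that:
\begin{enumerate}
\item[(a)] $\log V_\alpha(\B)=\Omega(d/R^2)$ for every $\alpha<1-1/R$.
\item[(b)] $\Rz(\B)=\Omega\big(\min\big\{1,\frac{\sqrt d}{R\sqrt\rho\,n}\big\}\big)$ and $\Risk_{\eps,0}(\B)=\Omega\big(\min\big\{1,\frac{d}{R^2\eps n}\big\}\big)$.
\item[(c)] For $\delta\in(0,1)$, Algorithm~\ref{alg} gives
$$\Risk_{\eps,\delta}(\B)=O\bigg(\sqrt{\frac{\log d}{n}}+\Big(\frac{\log(dn/\delta)\sqrt{\log(2/\delta)}}{\eps n}\Big)^{2/3}\bigg).$$
\end{enumerate}
For $R=2$ and infinitely many $d$, the ball can be chosen so that Algorithm~\ref{alg} uses $n\cdot\mathrm{poly}(d)$ operations besides its gradient evaluations.
\end{theorem}

We call a family $w_1,\dots,w_K\in\{\pm1\}^d$ an \emph{$(R,\ell)$-code} if, for every $y\in\{\pm1\}^d$, the list $\{i:|\ip{w_i}{y}|\ge d/(2R)\}$ has at most $\ell$ elements. Given such a code, define
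$$\cV=\{\pm e_j:j\in[d]\}\cup\{\pm Rw_i/d:i\in[K]\},\qquad \B=\mathrm{conv}(\cV).$$
Then $\B_1^d\subseteq\B\subseteq R\B_1^d$, and
$$\dual\theta=\max\Big\{\|\theta\|_\infty,\ \frac Rd\max_i|\ip{w_i}{\theta}|\Big\}.$$
The points $\pm e_j$ provide a baseline in every direction. A codeword can compete with this baseline only if it has a large correlation with $\theta$, and few codewords can have one at the same time.

\begin{lem}\label{lem:code}
The cap number of $\cV$ is at most $d+(d+1)\ell$. For $\alpha<1-1/R$, we have $V_\alpha(\B)\ge K/(2R\ell)$.
\end{lem}
\begin{proof}
Scale $\theta\neq0$ so that $\|\theta\|_\infty=1$. For $t$ uniform on $[-1,1]$, the sign vector $(\mathrm{sign}(\theta_j-t))_j$ has mean $\theta$ and takes at most $d+1$ values almost surely. If one of $\pm Rw_i/d$ lies in the cap of $\theta$, then $|\ip{w_i}{\theta}|\ge d/(2R)$. So $i$ belongs to the list of one of these $d+1$ sign vectors. A cap contains at most one point of each antipodal pair, which gives the first claim.

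For the second claim, let $I\subseteq[K]$ have $2R\ell$ elements, and let $\bar w$ be the average of $(w_i)_{i\in I}$. Applying the code property with $y=w_k$ gives
$$\frac Rd|\ip{w_k}{\bar w}|\le R\Big(\frac1{2R}+\frac{\ell}{|I|}\Big)=1\qquad(\forall k\in[K]).$$
Also $\|\bar w\|_\infty\le1$, so $\dual{\bar w}\le1$. It follows that each $x\in\B$ satisfies $\ip x{w_i}>1$ for fewer than $2R\ell$ indices $i$. On the other hand, $\dual{w_i}=R$. If $(1-\alpha)\B\subseteq P\subseteq\B$, then for each $i$ some vertex $x$ of $P$ has $\ip x{w_i}\ge(1-\alpha)R>1$. Hence $P$ has at least $K/(2R\ell)$ vertices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $\ell=16R^2$ and $K=\lfloor\frac12e^{d/\ell}\rfloor$, and draw the words independently and uniformly. By Hoeffding's inequality, a given index is in a given list with probability at most $2e^{-2d/\ell}$. The probability that some list has $\ell$ or more elements is at most
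$$2^d\big(2Ke^{-2d/\ell}\big)^\ell\le(2/e)^d<1.$$
So an $(R,\ell)$-code of size $K$ exists.

Since $d/R^2\ge c^{-2}\log d$ and $c$ is small, Lemma~\ref{lem:code} gives (a). For the same reason, $H=\Omega(d/R^2)$ in Theorem~\ref{thm:zcdp} with $\alpha=1/4$, which gives (b). The cap number is $O(dR^2)=O(d^2)$, so Theorem~\ref{thm:acc} gives (c).

For the last statement we use the codes of Guruswami, H{\aa}stad, Sudan and Zuckerman \cite{GHSZ02}. For each fixed $\gamma>0$, they construct in polynomial time a family of binary codes of rate $\Omega(\gamma^4)$ that can be list decoded in polynomial time from a fraction $1/2-\gamma$ of errors, with lists of size $O(\gamma^{-2})$. We have $|\ip wy|\ge d/4$ exactly when $w$ is within Hamming distance $3d/8$ of $y$ or $-y$. So $\gamma=1/8$ yields a $(2,O(1))$-code with $K=e^{\Omega(d)}$, and (a)--(c) follow as above.

To run $\Sel(g)$ for $g\ne0$, decode the at most $d+1$ sign vectors in the proof of Lemma~\ref{lem:code}, together with their negatives. With the points $\pm e_j$, this gives a set of $O(d)$ points that contains the cap of $g$. From this set we can compute $\dual g$ and $W(g)$.
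\end{proof}

\section{Lower Bounds for Approximate DP}\label{sec:lb}

All bounds in this section use the following family of distributions.

\mypar{Problem setup:} Let $m\in\mathbb N$ and $w,\beta,\lambda\in(0,1]$. Draw $u\in[-w,w]^m$ with independent coordinates of density proportional to $(w^2-u_j^2)^{\beta-1}$. Then $\E u_j^2=w^2/(1+2\beta)$, and $u$ is uniform when $\beta=1$. A record $z\sim\cD_u$ equals $0$ with probability $1-\lambda$. Otherwise, it has independent coordinates in $\{\pm1\}$ with means $u_j$. Expectations below are over $u$, $S\sim\cD_u^n$ and the algorithm. We defer the proof of the next lemma to Appendix~\ref{app}.

\begin{lem}[Fingerprinting; cf.\ \cite{SU17}]\label{lem:fp}
Let $\phi\in\R^m$ be the output of an $(\eps,\delta)$-DP algorithm on $S$, and suppose that $\|\phi\|_1\le r_1$ and $\|\phi\|_2\le r_2$ always hold. Then
$$\E\ip\phi u\le\frac{\lambda w^2}{\beta}\,(Nr_2+2n\delta r_1).$$
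\end{lem}

\subsection{Arbitrary Norms}

We first show that the rate in Theorem~\ref{thm:sep}(c) is essentially the best that any norm allows.

\begin{theorem}[Universal Lower Bound]\label{thm:universal}
Let $\delta\le10^{-3}/n$.
\begin{enumerate}
\item[(a)] If the dual space has a subspace that is $2$-isomorphic to $\ell_q^k$ for some $q\in[2,\infty]$, then $\Risk_{\eps,\delta}(\B)=\Omega(\min\{\sqrt k/N,\,N^{-2/3}\})$. For every norm, one may take $k=\lfloor e^{c\sqrt{\log d}}\rfloor$.
\item[(b)] For every norm, $\Risk_{\eps,\delta}(\B)=\Omega(\min\{1,\sqrt{\log d}/N\})$.
\end{enumerate}
\end{theorem}

For the ball of Theorem~\ref{thm:sep} with $R=2$, part (a) applies with $q=\infty$ and $k=d$. Together with Fact~\ref{fact:gopi}, this gives the second row of Table~\ref{tab}. Every unit ball has $\log V_{1/4}=O(d)$, so part (b) shows that small constant risk always requires $N=\Omega(\sqrt{\log\log V_{1/4}})$.

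\begin{proof}
(a) Let $m=\min\{k,\lceil N^{2/3}\rceil\}$ and $t=1/(2m)$. There is a linear map $A:\R^m\to\R^d$ with
$$t\|y\|_1\le\tfrac12m^{-1/q}\|y\|_q\le\dual{Ay}\le m^{-1/q}\|y\|_q\le\|y\|_\infty .$$
The support function of $A^\top\B$ is $y\mapsto\dual{Ay}$, so $[-t,t]^m\subseteq A^\top\B\subseteq\B_1^m$. Take $w=\beta=1$, $\lambda=\min\{t,\sqrt m/(24N)\}$, and
$$f(x,z)=\frac{\lambda}{4t}\|A^\top x\|_2^2-\frac12\ip x{Az}.$$
The gradient is $\frac12A(\frac\lambda tA^\top x-z)$, so $L_0,L_1\le1$. With $y=A^\top x$, we have
$$-\frac2\lambda F_{\cD_u}(x)=\ip yu-\frac{\|y\|_2^2}{2t}.$$
The feasible choice $y=tu$ gives the right side an expected value of $tm/6=1/12$.

For the output of a private algorithm, let $\phi$ be $y$ with each coordinate clipped to $[-t,t]$. Since $(|y_j|-t)_+\le y_j^2/(2t)$, the right side is at most $\ip\phi u$. Lemma~\ref{lem:fp} with $r_1=1/2$ and $r_2=1/(2\sqrt m)$ gives $\E\ip\phi u\le1/48+10^{-3}\le1/24$. Thus the risk is at least $\lambda/48$, as required. The last sentence of (a) is Fact~\ref{fact:sub}.

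(b) By Fact~\ref{fact:sub}, we may take $A$ as above with $q=2$ and $m=\Omega(\log d)$. Use $w=\beta=1$, $\lambda=\min\{1,\sqrt m/(8N)\}$ and $f(x,z)=-\ip x{Az}$. The expected maximum of $-F_{\cD_u}$ is $\lambda\E\dual{Au}\ge\lambda/4$. For a private output $\hat x$, apply Lemma~\ref{lem:fp} to $\phi=A^\top\hat x$, with $r_1=1$ and $r_2=m^{-1/2}$. This gives $-\E F_{\cD_u}(\hat x)\le\lambda(1/8+2\cdot10^{-3})$, so the risk is at least $\lambda/10$.
\end{proof}

Next we show what remains of Theorem~\ref{thm:zcdp} under approximate DP. A norm is \emph{unconditional} if it is invariant under sign changes of the coordinates.

\begin{theorem}[Average-Case Converse]\label{thm:avg}
Let $0<\alpha<1/10$, $\delta\le\alpha^2/n$ and $k=\lceil N^2/\alpha^4\rceil$. Suppose $\Risk_{\eps,\delta}(\B)<\alpha$.
\begin{enumerate}
\item[(a)] Let $A$ be a $d\times m$ matrix with $\dual{A\sigma}\le1$ for all $\sigma\in\{\pm1\}^m$. There is a polytope $P\subseteq\B$ with at most $(2m)^k$ vertices such that $\E h_P(A\sigma)\ge\E\dual{A\sigma}-9\alpha$ for uniform $\sigma$.
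\item[(b)] If the norm is unconditional, then $\log V_{10\alpha}(\B)\le k\log(3d/\alpha)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Note that $A^\top\B\subseteq\B_1^m$. Use $w=\lambda=1$, $\beta=\alpha$ and $f(x,z)=-\ip x{Az}$. We have $\E|u_j|\ge\E u_j^2\ge1-2\alpha$. Conditioning on the signs of $u$, Jensen's inequality gives $\E\dual{Au}\ge\E\dual{A\sigma}-2\alpha$. By assumption, some private output $\hat x$ therefore has $\E\ip{\hat x}{Au}\ge\E\dual{A\sigma}-3\alpha$.

Let $\pi:\B\to\B$ be any measurable map with $\|A^\top(x-\pi(x))\|_2\le2/\sqrt k$ for all $x$. The vector $\phi=A^\top(\hat x-\pi(\hat x))$ is private, so Lemma~\ref{lem:fp} gives $\E\ip\phi u\le(2N/\sqrt k+4n\delta)/\alpha\le6\alpha$. Hence
\begin{equation}\label{eq:round}
\E\ip{\pi(\hat x)}{Au}\ge\E\dual{A\sigma}-9\alpha .
\end{equation}
By Maurey's sampling argument, every point of $\B_1^m$ is within Euclidean distance $k^{-1/2}$ of an average of $k$ of its $2m$ vertices. Group the points $x\in\B$ by the average nearest to $A^\top x$, and let $\pi$ pick one representative of each group. Let $P$ be the convex hull of the representatives. Then $\E h_P(Au)$ is at least the left side of \eqref{eq:round}. A record $z\sim\cD_u$ has conditional mean $u$ and is marginally uniform on $\{\pm1\}^m$, so $\E h_P(Au)\le\E h_P(A\sigma)$.

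(b) Fix $\theta$ with $\dual\theta=1$ and let $A=\mathrm{diag}(\theta)$, so that $\dual{A\sigma}=1$ for all $\sigma$. Let $\pi(x)$ keep the $k$ coordinates with largest $|x_j\theta_j|$ and set the rest to zero. The ball $\B$ is closed under multiplying coordinates by numbers in $[-1,1]$, so $\pi(x)\in\B$. The vector $A^\top(x-\pi(x))$ has $\ell_1$ norm at most $1$ and $\ell_\infty$ norm at most $1/k$, so \eqref{eq:round} applies.

For some outcome, then, the $k$-sparse vector $y=(u_j\pi(\hat x)_j)_j\in\B$ has $\ip y\theta\ge1-9\alpha$. The $k$-sparse points of $\B$ have an $\alpha$-net of size at most $(3d/\alpha)^k$, which does not depend on $\theta$. Its convex hull contains $(1-10\alpha)\B$.
\end{proof}

\subsection{The $\ell_p$-setup for $1\le p\le2$}

\begin{theorem}[Lower Bound for $1<p\le2$]\label{thm:lp}
Let $1<p\le2$ and $\delta\le10^{-3}/n$. Already for linear losses,
$$\Risk_{\eps,\delta}(\B_p^d)=\Omega\Big(\min\Big\{1,\ (p-1)\log\Big(1+\frac{\sqrt d}{(p-1)\eps n}\Big)\Big\}\Big).$$
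\end{theorem}

The instance of \cite{BGN21} hides the signs of the coordinates of the mean. We make the signs public and hide small relative differences in the magnitudes. When $p$ is close to $1$, differences of order $p-1$ already move the minimizer by a constant.

\begin{proof}
Let $\gamma=p-1$ and $q=p/\gamma$. Use $m=d$, $\beta=1$ and $w=\gamma h$, where $1\le h\le1/\gamma$ and $\lambda$ are chosen below. Put $f(x,0)=0$, and
$$f(x,z)=-\tfrac12d^{-1/q}\ip x{\mathbf 1+z}\qquad(z\in\{\pm1\}^d).$$
This loss is $1$-Lipschitz in $\ell_p$. In the variable $y=d^{1/p}x$, the constraint is $\frac1d\sum_j|y_j|^p\le1$, and
$$-F_{\cD_u}(x)=\frac\lambda2U(y),\qquad\text{where }U(y)=\frac1d\sum_jy_j(1+u_j).$$

We first bound the optimal value from below. Split the coordinates into $\lfloor d/2\rfloor\ge d/3$ pairs, and let $\eta=1/9$. In each pair, set $y_j=1+\eta$ at the larger $u_j$ and $y_j=1-\eta$ at the other. Set $y_j=1$ at an unpaired coordinate. Since $\E|u_1-u_2|=2w/3$, we have $\E U(y)\ge1+2w/81$. The second derivative of $a\mapsto a^p$ is at most $2p\gamma$ on $[1/2,3/2]$, so
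$$\Big(\frac1d\sum_jy_j^p\Big)^{1/p}\le(1+p\gamma\eta^2)^{1/p}\le1+\frac w{81}.$$
Dividing $y$ by $1+w/81$ makes it feasible. Thus $\E\max U\ge1+w/82$.

Now let $y$ be the output of a private algorithm. Replacing $y$ by its positive part does not decrease $U$, so assume $y\ge0$. Let $t=(1+w)^{1/\gamma}\le e^h$. The function $a\mapsto a^p/p+1/q-a$ is convex and nonnegative on $[0,\infty)$, and its derivative at $t$ is $w$. It is therefore at least $w(a-t)_+$. Since $u_j\le w$, this gives
$$y_j(1+u_j)\le\frac{y_j^p}{p}+\frac1q+\min\{y_j,t\}\,u_j .$$
Averaging over $j$, we get $U(y)\le1+\ip\phi u$, where $\phi_j=\min\{y_j,t\}/d$. Here $\|\phi\|_1\le1$ and $\|\phi\|_2\le\sqrt{t/d}$. Put $\xi=\sqrt d/(\gamma N)$. Using $w\sqrt t\le\gamma he^{h/2}\le\gamma e^h$, Lemma~\ref{lem:fp} yields
$$\E U(y)\le1+w\big(\lambda e^h/\xi+2n\delta\big).$$
Hence, whenever $\lambda e^h\le\xi/200$, the risk is at least
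$$\frac{\lambda w}{2}\Big(\frac1{82}-\frac1{200}-\frac1{500}\Big)\ge\frac{\lambda\gamma h}{400}.$$
If $\xi\le200e$, take $h=1$ and $\lambda=\xi/(200e)$. Otherwise, take $\lambda=1$ and $h=\min\{\log(\xi/200),1/\gamma\}$. In both cases $\lambda\gamma h=\Omega(\min\{1,\gamma\log(1+\xi)\})$.
\end{proof}

\begin{corollary}\label{cor:lp}
Let $0<\delta\le10^{-3}/n$. Uniformly in $1\le p\le2$,
$$\Risk_{\eps,\delta}(\B_p^d)=\tilde\Theta\bigg(\frac1{\sqrt n}+\min\Big\{\frac{\sqrt d}{\eps n},\ p-1+\frac1{(\eps n)^{2/3}}\Big\}\bigg),$$
and the lower bound holds with no logarithmic loss.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lp} gives $\Omega(\min\{\sqrt d/N,\,p-1\})$, and Theorem~\ref{thm:universal}(a) with $k=d$ gives $\Omega(\min\{\sqrt d/N,\,N^{-2/3}\})$. Together with the nonprivate bound, these prove the lower bound.

Fact~\ref{fact:gopi} gives the upper bound with the first term of the minimum. For the second term, run Algorithm~\ref{alg} on $\B_1^d\subseteq\B_p^d$. The losses remain $1$-Lipschitz and $1$-smooth in $\ell_1$. Since $d^{1/p-1}x^*\in\B_1^d$, restricting the feasible set costs at most $1-d^{1/p-1}\le\min\{1,(p-1)\log d\}$.
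\end{proof}

When $d\ge(\eps n)^3$, the bound of Theorem~\ref{thm:lp} is $\Omega(\min\{1,(p-1)\log d\})$. In this regime, every private algorithm must pay, up to a constant factor, the cost of replacing the $\ell_p$ ball by the inscribed $\ell_1$ ball.

\appendix
\section{Proof of Lemma~\ref{lem:fp}}\label{app}

Let $I\subseteq[n]$ index the nonzero records. It is independent of $u$, and $\E|I|=\lambda n$. Condition on $I$ and let $\psi_j(u)=\E[\phi_j\mid u]$, which is a polynomial in $u$. Differentiating the likelihood gives
$$\partial_j\psi_j(u)=\sum_{i\in I}\E\Big[\phi_j\,\frac{z_{ij}-u_j}{1-u_j^2}\ \Big|\ u\Big].$$
The function $(w^2-u_j^2)^\beta$ vanishes at $\pm w$ and has derivative $-2\beta u_j(w^2-u_j^2)^{\beta-1}$. Integration by parts therefore gives $\E[u_j\psi_j]=\frac1{2\beta}\E[(w^2-u_j^2)\partial_j\psi_j]$. Summing over $j$,
$$\E\ip\phi u=\frac{w^2}{2\beta}\sum_{i\in I}\E Z_i,\qquad Z_i=\sum_j\kappa_j\phi_j(z_{ij}-u_j),\qquad \kappa_j=\frac{1-u_j^2/w^2}{1-u_j^2}\in[0,1].$$

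Let $\phi'$ be the output when the $i$-th record is replaced by $0$. Define $Z_i'$ like $Z_i$, with $\phi'$ in place of $\phi$ and the same $z_i$. Given $u$, the vectors $\phi'$ and $z_i$ are independent. So $\E Z_i'=0$ and $\E(Z_i')^2\le r_2^2$, and hence $\E(Z_i')_+=\E(Z_i')_-\le r_2/2$.

Both $Z_i$ and $Z_i'$ are bounded by $2r_1$ in absolute value. Applying differential privacy for each fixed $(u,S)$ and then averaging, we obtain
$$\E(Z_i)_+\le e^\eps\,\E(Z_i')_++2r_1\delta,\qquad \E(Z_i)_-\ge e^{-\eps}\,\E(Z_i')_--2r_1\delta .$$
Thus $\E Z_i\le r_2\sinh\eps+4r_1\delta\le2(\eps r_2+2\delta r_1)$. Summing over $i\in I$ and averaging over $I$ proves the lemma. \qed

\end{document}
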